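# Quotient Regularization Recovers Low-Rank Matrices with Nearly Equal Singular Values at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quotient regularizers are used because they recover signals that convex regularizers miss, but the guarantees for their solvers usually end at stationarity. We determine the gain for the quotient of the nuclear norm and the Frobenius norm. Let $X$ be an $n_1\times n_2$ matrix with large and comparable sides. Suppose that its rank $r$ is known and is at most a small fraction of the sides, and that its nonzero singular values are close to one another. This covers every matrix of rank one. We start the semi-implicit scheme of Wang, Aujol, Gilboa and Lou from a nuclear norm solution and combine it with a continuation of polynomial length. We prove that, with high probability, it then recovers $X$ exactly from $(1+\varepsilon)r(n_1+n_2)$ noiseless Gaussian measurements. No method can succeed with fewer than $r(n_1+n_2-r)$ measurements, and for square matrices nuclear norm minimization needs about three times as many. The proof compares two Kac–Rice integrals, and shows that the local minimizers along the continuation behave like solutions of a denoising problem.

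## 1 Introduction

We study the quotient regularization model (QRM)

$$
\min_{Z\in\mathbb R^{n_1\times n_2}}\ \frac{\|Z\|_*}{\|Z\|}+\frac\lambda2\|AZ-f\|^2, \tag{1}
$$

where $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|$ is the Frobenius or Euclidean norm. The value $\lambda=\infty$ stands for the constraint $AZ=f$. The data are $f=AX$, where $X$ has rank $r$ and $A$ acts as an $m\times n_1n_2$ matrix with independent $\mathcal N(0,1/m)$ entries.

Model (1) is the matrix counterpart of the $L_1/L_2$ model. It belongs to the class considered by Wang, Aujol, Gilboa and Lou [28], who proposed a semi-implicit discretization of the gradient flow for quotients of one-homogeneous functionals. They proved that bounded iterates of a modified scheme accumulate at stationary points, and they observed better reconstructions than those of convex models. We ask how many measurements their scheme needs in order to return $X$ itself.

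There are two benchmarks. The matrices of rank $r$ form a manifold of dimension

$$d=r(n_1+n_2-r),$$

so recovery is impossible for $m<d$. Nuclear norm minimization [23] has its phase transition at $(2+o(1))\,r(n_1+n_2+\sqrt{n_1n_2})$ when $r$ is small compared with the sides, whatever the singular values are [1, 11, 12]. For square matrices this is about $3d$. We show that the quotient closes this gap when the nonzero singular values of $X$ are nearly equal. Three familiar classes have this property.

**Example 1** *(rank one).* For $r=1$ there is no condition on the spectrum. For square matrices, the number of measurements drops from about $6n_1$ to about $2n_1$.

**Example 2** *(nonlinear eigenvectors).* A matrix satisfies $\alpha X\in\partial\|X\|_*$ for some $\alpha>0$ exactly when its nonzero singular values coincide. These matrices are the eigenvectors of the nuclear norm in the sense of [14]. They are the only ones that (1) can return without bias at a finite $\lambda$.

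**Example 3** *(random factors).* The usual test matrix is a product of two independent Gaussian factors with inner dimension $r$. For comparable sides, its condition number is typically $1+O(\sqrt{r/n_1})$.

For vectors, recovery by minimizers of $L_1/L_2$ is studied in [22, 29], and convergence to stationary points in [30]. For matrices, Doan and Vavasis [10] minimized the quotient of a dual Ky Fan norm and the Frobenius norm. They reported recovery from about $1.05d$ measurements, without a proof that their algorithm finds $X$. Reweighted least squares performs similarly in experiments and has a local convergence theory [17]. The global guarantees for nonconvex methods in [21, 25] lose a large or unspecified constant factor, and the sharp landscape results in [19] assume a restricted isometry property.

The closest work is that of Romanov and Gavish [24]. They predicted from state evolution, and confirmed numerically, that message passing with optimal singular value shrinkage approaches the limit $d$. The scalar inequality behind that prediction also drives our continuation. Rigorous state evolution [7] describes the normalized error after a fixed number of iterations in proportional asymptotics, and does not by itself give exact recovery. Martin, Biroli and Bach [18] conjecture a threshold involving the degrees of freedom for a gradient flow in a related model. We know of no earlier proof of exact recovery from $(1+\varepsilon)d$ Gaussian measurements by an efficient method, even for square matrices of rank one.

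Our main tool is the Kac–Rice formula, which has been applied to random landscapes in [2, 13, 16, 20]. From [16] we take the principle that a subexponential expected number of critical points forces all of them to be typical. We make three contributions.

1. We prove that the scheme of [28], with an explicit continuation, recovers the matrices above from $(1+\varepsilon)d$ noiseless Gaussian measurements. The sides must be comparable, and the rank may grow up to a small multiple of them.
2. We bound the Kac–Rice integral of the sensing problem by that of a denoising problem, losing only a polynomial factor. This precision is what allows the rank to grow.
3. We show that model (1) cannot work near the limit $d$ unless the singular values are nearly equal in mean square.

Section 2 describes the algorithm, and Section 3 contains the recovery theorem and its proof. Section 4 discusses sharpness, and Section 5 concludes.

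## 2 Proposed algorithm

### 2.1 The semi-implicit step

In the spirit of graduated nonconvexity [8], we connect the convex model to (1) through

$$E_{\gamma,\lambda}(Z)=\frac{\|Z\|_*}{\|Z\|^\gamma}+\frac\lambda2\|AZ-f\|^2 .$$

Powered denominators were considered for vectors in [31]. With step size $1/\beta$, the discretization of [28] maps $Z\neq0$ to

$$
\mathcal S_{\gamma,\lambda,\beta}(Z)=\arg\min_{Z'}\left\{\frac\beta2\|Z'-Z\|^2+\frac1{\|Z\|^{\gamma}}\Big(\|Z'\|_*-\gamma\frac{\|Z\|_*}{\|Z\|^2}\langle Z,Z'\rangle\Big)+\frac\lambda2\|AZ'-f\|^2\right\}. \tag{2}
$$

This is a strongly convex problem. For $\gamma=1$ it is exactly the scheme of [28] applied to (1).

### 2.2 The continuation

Put $n=n_1+n_2$, $a=rn_1/m$ and $b=rn_2/m$. We fix $\varepsilon\in(0,1/3]$ and assume

$$
a+b\le1-\varepsilon,\qquad \min(a,b)\ge\varepsilon. \tag{3}
$$

The first condition says that $m\ge r(n_1+n_2)/(1-\varepsilon)$. The second bounds the aspect ratio. It also bounds $m$ from above, which is harmless because surplus measurements can be discarded.

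The continuation is indexed by $s\in[0,1]$, which will be the squared relative error. Define

$$
y=\sqrt{(1+as)(1+bs)},\quad \ell=\sqrt{as}+\sqrt{bs},\quad \omega=\frac{1-abs^2}{y},\quad g=\frac{a+b+2abs}{y},
$$

$$
\rho=\omega-\sqrt{\omega^2-1+s},\qquad t=1-\rho g,\qquad \kappa=\frac{y+\ell}2 .
$$

In the associated denoising problem, $y$ is the location of the leading singular values, $\ell$ is the edge of the remaining ones, and $\omega$ is the overlap with $X$. The iterates will have singular values close to $\rho$. The schedule is

$$
\gamma_s=1-\frac{y-\rho}{\kappa},\qquad \lambda_s=\frac1{t\kappa(\rho\sqrt r)^{\gamma_s}},
$$

where $\lambda_s$ is needed only for $s<1$. We omit the argument $s$ when no confusion can arise.

**Lemma 1.** *Assume (3), and let $v=-\frac{d}{ds}\omega^2$. The following hold on $[0,1]$.*

1. *$0\le v\le1-\varepsilon$ and $sv\le1-\omega^2$.*
2. *$\rho$ decreases from $1$ to $0$. Moreover, $\omega-\rho\ge\sqrt{\varepsilon s}$ and $s=1-2\rho\omega+\rho^2$.*
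3. *$y-\omega=sg$, the function $g$ is nonincreasing, and $y-\kappa=\kappa-\ell\ge1/24$.*
4. *$\varepsilon\le t\le1$ and $ts\le(y-\rho)^2$.*

*Proof.* Write $p=as$ and $q=bs$. Direct calculation gives

$$
\frac gy=\frac a{1+p}+\frac b{1+q}\le a+b,\qquad v=\omega^2\Big(\frac gy+\frac{4abs}{1-pq}\Big).
$$

Since $\omega^2\le(1-pq)/y^2$ and $4ab\le(a+b)^2$, we obtain $v\le(a+b+4abs)/y^2\le a+b$. The second inequality in item 1 follows from

$$
\frac1{\omega^2}-1-\frac{4pq}{1-pq}=\frac{p+q-pq+3p^2q^2}{(1-pq)^2}\ge p+q-\frac{p^2+q^2}2\ge\frac p{1+p}+\frac q{1+q}.
$$

The function $\omega^2-1+s$ vanishes at $0$ and has derivative at least $\varepsilon$, which proves item 2. Item 3 follows from the definitions, the bound $y\le3/2$, and the identities

$$g^2=4ab+(a-b)^2/y^2,\qquad y^2-\ell^2=(1-\sqrt{pq})^2 .$$

Finally, $\rho g\le\omega g\le g/y\le1-\varepsilon$, and

$$(y-\rho)^2-ts=(y-\rho)(y-\omega)-pq\ge s^2g^2-pq\ge0 .\qquad\square$$

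We have $\gamma_0=1$ and $\gamma_1<0$. Let $s_0$ be the smallest zero of $\gamma_s$. Then $s_0>1/10$, because $y-\rho\le s+\sqrt s$ and $\kappa\ge1/2$. On $[0,s_0]$ we have $\gamma_s\in[0,1]$ and $\rho\ge1/24$.

> **Algorithm 1.** Continuation for the quotient of the nuclear and Frobenius norms.
>
> Input: $A$, $f$, $r$. Parameters: $s_*\in(0,s_0)$, $K$, $B$, $\lambda$, $\beta$.
>
> 1. Let $Z^0$ minimize $\|Z\|_*+\frac{\lambda_{s_0}}2\|AZ-f\|^2$.
> 2. For $k=1,\dots,K$, put $s=s_k:=s_0-k(s_0-s_*)/K$ and $Z^k=\mathcal S_{\gamma_s,\lambda_s,B\lambda_s}(Z^{k-1})$.
> 3. For $k>K$, put $Z^k=\mathcal S_{1,\lambda,\beta}(Z^{k-1})$.

## 3 Mathematical analysis

**Theorem 1.** *There is an absolute constant $p_0\in\mathbb N$, and for every $\varepsilon\in(0,1/3]$ there are positive constants $\delta,s_*,B,c,C,n_0$, with the following property.*

*Assume (3), $n\ge n_0$ and $r\le\delta n$. Let $X$ be a fixed matrix of rank $r$ whose nonzero singular values lie in $[1-\delta,1+\delta]$, and put $\xi=\sigma_1(X)/\sigma_r(X)-1$. Run Algorithm 1 on $f=AX$ with $K=n^{p_0}$. Then, with probability at least $1-e^{-cn}$,*

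$$
\frac{\|Z^{K+k}-X\|^2}{\|X\|^2}\le\Big(1-\frac c{1+\beta\sqrt r}\Big)^k+\frac{C\xi^2}{\lambda\sqrt r} \tag{4}
$$

*for all $k\ge0$, $\beta>0$ and $\lambda\in[C/\sqrt r,\infty]$. In particular, the iterates converge linearly to $X$ if $\lambda=\infty$. If the nonzero singular values are equal, they do so for every $\lambda\ge C/\sqrt r$.*

**Remark.** The scale of $X$ need not be known. If $\xi\le\delta/4$, divide $f$ by the integer power of $1+\delta/4$ that is closest to $\|f\|/\sqrt r$. Outside an event of exponentially small probability, this factor takes one of at most three deterministic values, and the theorem applies to each of them.

The proof has three parts. Section 3.1 collects estimates for Gaussian matrices. Section 3.2 shows that local minimizers near the predicted path are uniformly nondegenerate. Section 3.3 constructs the path and proves that the scheme follows it.

Throughout, (3) holds, $X$ is as in Theorem 1, and $n$ is large. We set $\epsilon_0=\varepsilon/800$ and $s_*=\epsilon_0^4/8$. For matrices and quadratic forms, $O(\cdot)$ refers to the operator norm. Its implied constant depends only on $\varepsilon$, and not on the small parameters chosen below. We write $n^{O(1)}$ for a power of $n$ whose exponent is absolute and independent of $p_0$. We use the Marchenko–Pastur law [4], Gaussian concentration and the Hanson–Wright inequality [27] in their standard forms.

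### 3.1 Estimates for Gaussian matrices

Let $\mathcal M$ be the manifold of matrices of rank $r$. A tangent vector at $W=U\operatorname{diag}(w)V^T$ has the form

$$\Delta=UDV^T+LV^T+UM^T,\qquad U^TL=0,\quad V^TM=0 .$$

We write

$$\operatorname{sym}D=\tfrac12(D+D^T),\qquad \Delta_0=\Delta-U(\operatorname{sym}D)V^T,\qquad \Delta_{\rm rad}=\operatorname{tr}D/\sqrt r .$$

The subscript $\perp$ denotes the component of a matrix normal to $\mathcal M$. The dilation of a matrix $Y$ is $\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$.

Let $G$ be a standard Gaussian $n_1\times n_2$ matrix, and put

$$\sigma^2=sr/m,\qquad \nu_i=\sqrt{r/m}\ \mathbb E\,\sigma_i(G)\le\sqrt a+\sqrt b .$$

For $z>\ell$, consider the resolvent at $z$ of the dilation of $\sigma G$. By the Marchenko–Pastur law, the normalized traces of its two diagonal blocks are asymptotic to positive decreasing functions $\mathfrak m_1(z)$ and $\mathfrak m_2(z)$ that satisfy

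$$1/\mathfrak m_1=z-bs\,\mathfrak m_2,\qquad 1/\mathfrak m_2=z-as\,\mathfrak m_1 .$$

Thus $r/m$ times the full trace is asymptotic to $\Gamma(z)=a\mathfrak m_1+b\mathfrak m_2$. With $\theta=(\mathfrak m_1\mathfrak m_2)^{-1/2}$, these equations give

$$z=y_\theta:=\theta\,y(s/\theta^2),\qquad \Gamma(y_\theta)=(a+b+2abs/\theta^2)/y_\theta .$$

Evaluating and differentiating at $\theta=1$, we find

$$
\partial_\theta y_\theta=\omega,\qquad \partial_\theta^2y_\theta=sv/\omega,\qquad \Gamma(y)=g,\qquad \Gamma'(y)=-v/\omega^2 . \tag{5}
$$

Let $Y$ be a matrix with leading $r$ singular vectors $U,V$. We call it *$(s,\eta)$-regular* if it has the following properties.

- **(R1)** $|\sigma_i(Y)-y|\le\eta$ for $i\le r$, $\ \sigma_{r+i}(Y)\le\sqrt s\,\nu_i+\eta$ for $i\ge1$, and $|\langle Y-X,X\rangle|\le\eta r$.
- **(R2)** $\|\operatorname{sym}(U^TXV)-\omega I\|_{\rm op}\le\eta$.
- **(R3)** $\langle X,\Delta_0\rangle^2\le r\,(sv/\omega+\eta)\big(y\|\Delta_0\|^2-2\langle Y_\perp,LM^T\rangle\big)$ for all tangent vectors $\Delta$ at $UV^T$.

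For fixed rank, the values $y$ and $\omega$ are those of [6]. We need a version that allows growing rank and has exponentially small failure probability.

**Lemma 2.** *For every $\eta>0$ there are $\delta,c>0$ such that, for each $s\in[s_*/2,3/2]$, the matrix $Y=X+\sigma G$ is $(s,\eta)$-regular with probability at least $1-e^{-cn}$.*

*Proof.* The last two conditions in (R1) follow from $\sigma_{r+i}(Y)\le\sigma_i(\sigma G)$ and Gaussian concentration.

Fix $\eta'$ much smaller than $\eta$, a number $\theta\in[0.9,1.1]$, and $z>\ell$. By rotation invariance, we may assume that $X$ is diagonal, with its singular values in the upper left $r\times r$ block. Condition on the lower right block of $\sigma G$. With probability $1-e^{-cn}$, its norm is below $(z+\ell)/2$ and its normalized resolvent traces are close to $\mathfrak m_1$ and $\mathfrak m_2$.

Eliminate this block from $zI$ minus the dilation of $\theta X+\sigma G$. The number of singular values above $z$ equals the number of negative eigenvalues of the resulting $2r\times2r$ Schur complement. Apply the Hanson–Wright inequality on a net of $9^{2r}$ unit vectors. For small $\delta$, it shows that with probability $1-e^{-cn}$ the Schur complement is within any prescribed distance, in operator norm, of

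$$\begin{pmatrix}\mathfrak m_1^{-1}I&-\theta I\\-\theta I&\mathfrak m_2^{-1}I\end{pmatrix}.$$

This matrix has $r$ negative eigenvalues if $z<y_\theta$, and is positive definite if $z>y_\theta$. Taking $z=y_\theta\pm\eta'/2$ on a finite grid of values of $\theta$, we obtain

$$
|\sigma_i(\theta X+\sigma G)-y_\theta|\le\eta'\qquad(i\le r,\ \ 0.9\le\theta\le1.1). \tag{6}
$$

This completes (R1).

For a unit vector $x\in\mathbb R^r$ and small real $\epsilon$, (5) and (6) give

$$y-\eta'+\epsilon\,x^TU^TXVx\le\sigma_1(Y+\epsilon X)\le y+\epsilon\omega+O(\epsilon^2)+\eta' .$$

The choices $\epsilon=\pm\sqrt{\eta'}$ prove (R2).

Let $\phi(\theta)=r^{-1}\sum_{i\le r}\sigma_i(\theta X+\sigma G)$. The leading $r$ eigenvalues of the dilation are separated from the others by a fixed gap. Hence $\phi$ extends to a bounded holomorphic function on a disc of fixed radius around $1$, and its third derivative is bounded near $1$. A second difference with step $(\eta')^{1/3}$, together with (5) and (6), gives

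$$\phi''(1)=sv/\omega+O\big((\eta')^{1/3}\big).$$

On the other hand, $r\phi(\theta)$ is the maximum of $\langle\theta X+\sigma G,\cdot\rangle$ over the partial isometries of rank $r$. The tangent vectors to that set at $UV^T$ are the vectors $\Delta_0$. The Hessian of $-\langle Y,\cdot\rangle$ at this point is

$$
\mathcal Q(\Delta_0)=\operatorname{tr}\big(U^TYV(D^TD+L^TL+M^TM)\big)-2\langle Y_\perp,LM^T\rangle,
$$

with $D$ skew-symmetric. It is uniformly positive definite, and it differs by $O(\eta')$ from the form in (R3). Implicit differentiation of the maximizer gives

$$r\phi''(1)=\sup_{\Delta_0\neq0}\ \langle X,\Delta_0\rangle^2/\mathcal Q(\Delta_0).$$

This proves (R3). $\square$

The next lemma concerns a Wishart matrix plus a form that may be indefinite. Given $\mu>0$, $\rho\in[0,1]$ and $t'\in[\mu,1-\mu]$, we say that a quadratic form $\mathcal Q$ is *stable* if

$$
\mathcal Q\succeq\mu I\qquad\text{and}\qquad\frac\rho m\operatorname{tr}\mathcal Q^{-1}\le(1-\mu)\frac{1-t'}{t'} .
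$$

We put $\mu_0=\mu^2/2$.

**Lemma 3.** *Let $\mathcal K$ be a fixed quadratic form on a space of matrices of dimension at most $m$, and let $A_j$ consist of the first $j$ rows of $A$. The constants below depend only on $\mu$.*

1. *Let $\Pi$ be an orthogonal projection on $\mathbb R^{n_1\times n_2}$. If $\mathcal K(\Delta)+\rho t'\frac jm\|\Pi\Delta\|^2$ is stable, then with probability at least $1-Ce^{-cm}$,*
$$\mathcal K(\Delta)+\rho\|A_j\Pi\Delta\|^2\ge\mu_0\|\Delta\|^2\quad\text{for all }\Delta .$$
2. *Suppose that $\|\mathcal K\|_{\rm op}\le1/\mu$, that $\mathcal K+\rho t'I$ is stable, and that $t'\le\hat t\le2$. Let $\mathcal D$ be the product of $\max(x,\mu_0)$ over the eigenvalues $x$ of $\mathcal K(\Delta)+\rho\|A\Delta\|^2$. Then, for large $m$,*
$$(\mathbb E\,\mathcal D^2)^{1/2}\le C\,\hat t^{-m}e^{m(\hat t-1)}\det(\mathcal K+\rho\hat tI).$$

*Proof.* For item 1 we may assume $\rho>0$ and $j>0$. On the compact set of unit vectors with $\mathcal K(\Delta)\le\mu_0$, put $\phi(\Delta)=((\mu_0-\mathcal K(\Delta))/\rho)^{1/2}$. Gordon's min–max theorem [15, 26] states that

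$$
\mathbb P\big(\exists\Delta:\|A_j\Pi\Delta\|<\phi(\Delta)\big)\le2\,\mathbb P\big(\exists\Delta:\|\mathbf g'\|\,\|\Pi\Delta\|+\langle\mathbf g,\Pi\Delta\rangle\le\sqrt m\,\phi(\Delta)\big),
$$

where $\mathbf g\in\mathbb R^{n_1\times n_2}$ and $\mathbf g'\in\mathbb R^j$ are independent standard Gaussians.

Let $\mathcal Q$ be the stable form in the hypothesis, and let $\epsilon=\mu^2/5$. With probability $1-Ce^{-cm}$,

$$\|\mathbf g'\|^2\ge j-\epsilon m,\qquad \langle\mathbf g,\Pi\Delta\rangle^2\le\mathcal Q(\Delta)(\operatorname{tr}\mathcal Q^{-1}+\epsilon m)\quad\text{for all }\Delta .$$

By the Cauchy–Schwarz inequality, a vector $\Delta$ as in the right-hand event satisfies

$$m\phi(\Delta)^2\ge t'\|\mathbf g'\|^2\|\Pi\Delta\|^2-\frac{t'}{1-t'}\langle\mathbf g,\Pi\Delta\rangle^2 .$$

These inequalities would give

$$\mu_0=\mathcal K(\Delta)+\rho\phi(\Delta)^2\ge(\mu-\epsilon/\mu)\mathcal Q(\Delta)-\epsilon\ge\mu^2-2\epsilon>\mu_0 ,$$

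which is impossible. This proves item 1.

For item 2 we add the rows one at a time while removing a multiple of the identity, as in the barrier method of [5]. Let

$$\mathcal Q_j(\Delta)=\mathcal K(\Delta)+\rho\|A_j\Delta\|^2+\rho\hat t\,(1-j/m)\|\Delta\|^2 .$$

By item 1, the event $\mathcal F$ that $\mathcal Q_j\succeq\mu_0I$ for all $j\le m$ has probability at least $0.9$.

Suppose that $\mathcal Q_j\succeq\mu_0I$. Put $\mathcal Q'=\mathcal Q_j-(\rho\hat t/m)I\succ0$ and $x=\frac\rho m\operatorname{tr}\mathcal Q_j^{-1}$. Then $\det\mathcal Q_{j+1}>0$, and the matrix determinant lemma gives

$$
\mathbb E[\det\mathcal Q_{j+1}\mid A_j]=\det\mathcal Q'\,\Big(1+\frac\rho m\operatorname{tr}\mathcal Q'^{-1}\Big)\le\Big(1+\frac Cm\Big)(1+x)e^{-\hat tx}\det\mathcal Q_j .
$$

Since $(1+x)e^{-\hat tx}\le e^{\hat t-1}/\hat t$, induction yields

$$\mathbb E[\mathcal D\,1_{\mathcal F}]\le C\,\hat t^{-m}e^{m(\hat t-1)}\det\mathcal Q_0 .$$

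By Markov's inequality, the median of $\mathcal D$ obeys the same bound with a larger constant.

Finally, $\log\mathcal D=\operatorname{tr}F(\mathcal Q_m)$ with $F(x)=\log\max(x,\mu_0)$. As a function of the standard Gaussian entries of $\sqrt mA$, its gradient has squared norm

$$\frac{4\rho}m\operatorname{tr}\big(F'(\mathcal Q_m)^2(\mathcal Q_m-\mathcal K)\big)\le\frac4{\mu_0}+\frac4{\mu\mu_0^2}.$$

Gaussian concentration therefore bounds $(\mathbb E\mathcal D^2)^{1/2}$ by a constant times the median. $\square$

### 3.2 Stability of the stationary points

Fix $s\in[s_*,1]$ and write $\gamma=\gamma_s$. On $\mathcal M$ define

$$
\Phi_s(W)=\frac\rho2\|AW\|^2-\langle f,AW\rangle+\psi(W),\qquad \psi(W)=\tau(W)\|W\|_*,
$$

$$
\tau(W)=t\kappa\Big(\frac{\|W\|^2}r\Big)^{-\gamma/2},\qquad \alpha(W)=\gamma\,\tau(W)\frac{\|W\|_*}{\|W\|^2}.
$$

For $s<1$, the function $E_{\gamma_s,\lambda_s}(\rho W)$ equals $\lambda_s\rho\,\Phi_s(W)$ plus a constant. The range $s>s_0$ is used only in the proof, to connect the path to the explicitly solvable case $s=1$.

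Let $W=U\Lambda V^T$ with $\Lambda=\operatorname{diag}(w)$, and put $h=\rho W-X$ and $S(W)=-A^*Ah$. Then $W$ is a critical point of $\Phi_s$ exactly when $S=S(W)$ has the form

$$
S=\operatorname{grad}\psi(W)+S_\perp=\tau(W)UV^T-\alpha(W)W+S_\perp . \tag{7}
$$

The second fundamental form of $\mathcal M$ is $2L\Lambda^{-1}M^T$. Hence the Hessian of $\Phi_s$ is

$$
\mathcal H(\Delta)=\rho\|A\Delta\|^2+\mathcal K(\Delta),\qquad \mathcal K(\Delta)=\operatorname{Hess}\psi(\Delta)-2\langle S_\perp,L\Lambda^{-1}M^T\rangle .
$$

For any pair $(W,S)$ that satisfies (7) and $\langle S,h\rangle<0$, put

$$\hat s=\|h\|^2/r,\qquad \hat t=\sqrt{-\langle S,h\rangle}\,/\|h\| .$$

When $S=S(W)$, we have $\hat t=\|Ah\|/\|h\|$. We call the pair *$\eta$-admissible* if

$$
\max_i|w_i-1|\le\eta,\quad |\hat s-s|\le\eta,\quad|\hat t-t|\le\eta,\quad \sigma_i(S_\perp)\le t\sqrt s\,\nu_i+\eta\ \text{ for all }i .
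$$

A critical point $W$ is called $\eta$-admissible if $(W,S(W))$ is.

We now compute $\mathcal K$ for an admissible pair. The Hessian of the nuclear norm on $\mathcal M$ is

$$
\operatorname{tr}(L\Lambda^{-1}L^T)+\operatorname{tr}(M\Lambda^{-1}M^T)+\sum_{i,j}\frac{(D_{ij}-D_{ji})^2}{2(w_i+w_j)}=(1+O(\eta))\|\Delta_0\|^2 .
$$

By the product rule,

$$\operatorname{Hess}\psi(\Delta)=t\kappa\big(\|\Delta_0\|^2-\gamma\|\Delta\|^2+\gamma^2\Delta_{\rm rad}^2\big)+O(\eta)\|\Delta\|^2 .$$

Since $\kappa(1-\gamma)=y-\rho$, it follows that

$$
\mathcal K+\rho tI=t\mathcal B+O(\eta), \tag{8}
$$

where

$$
\mathcal B(\Delta)=\mathcal B_0(\Delta)+(y-\kappa)\|\operatorname{sym}D\|^2+\kappa\gamma^2\Delta_{\rm rad}^2,\qquad \mathcal B_0(\Delta)=y\|\Delta_0\|^2-\frac2t\langle S_\perp,LM^T\rangle .
$$

We have $\mathcal B_0(\Delta)\ge(y-\ell-O(\eta))\|\Delta_0\|^2$. Thus $\mathcal B\succeq I/24$ for small $\eta$.

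**Lemma 4.** *There are positive constants $\zeta,\mu,\eta,\eta_1,\delta$, depending only on $\varepsilon$, such that the following hold for every $\eta$-admissible pair, with $t'=(1-\zeta)t$. The constant $\eta$ can be taken arbitrarily small, and so can $\eta_1$ and then $\delta$.*

1. *$t'\le\hat t\le2$, $\ \|\mathcal K\|_{\rm op}\le1/\mu$, and $\mathcal K+\rho t'I$ is stable.*
2. *Let $\bar s,\bar t$ be within $n^{-10}$ of $\hat s,\hat t$, and suppose that $Y=\rho W+S/\bar t$ is $(\bar s,\eta_1)$-regular. Then the pair is $\eta/2$-admissible. Moreover, if $\Pi$ is the projection onto $h^\perp$, the following form is stable:*
$$
\mathcal K'(\Delta)=\mathcal K(\Delta)+\rho\frac{\langle S,\Delta\rangle^2}{\hat t^2\|h\|^2}+\rho t'\frac{m-1}m\|\Pi\Delta\|^2 .
$$

*Proof.* We choose $\zeta,\mu,\eta,\eta_1,\delta$ in this order, each small compared with the preceding ones.

*The trace condition.* On the $(L,M)$ components, $\mathcal B-\rho\zeta I$ consists of $r$ copies of $(y-\rho\zeta)I$ minus the dilation of $S_\perp/t$. The trace of its inverse increases with the singular values of $S_\perp$. The $D$ component has dimension $r^2=O(\delta m)$. Admissibility and (8) therefore give

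$$\frac\rho m\operatorname{tr}(\mathcal K+\rho t'I)^{-1}\le\frac\rho t\,\Gamma(y-\rho\zeta)+O(\eta).$$

By (5), Lemma 1 and $\rho\le\omega$,

$$\rho\,\Gamma(y-\rho\zeta)\le1-t+(1-\varepsilon)\zeta+O(\zeta^2).$$

On the other hand, $t(1-t')/t'\ge1-t+\zeta$. Hence

$$
\frac\rho m\operatorname{tr}(\mathcal K+\rho t'I)^{-1}\le\frac{1-t'}{t'}-\frac{\varepsilon\zeta}2 . \tag{9}
$$

Together with (8), this proves item 1.

*Improved admissibility.* By (7), $Y$ is the sum of $S_\perp/\bar t$ and a matrix with singular vectors $U,V$ and singular values

$$
\tau(W)/\bar t+\big(\rho-\alpha(W)/\bar t\big)w_i=y+O(\eta). \tag{10}
$$

Since $\|S_\perp/\bar t\|_{\rm op}\le\ell+O(\eta)$, these are the leading singular values of $Y$. The coefficient of $w_i$ in (10) is $y-\kappa+O(\eta)$. Thus (R1) implies that $w_i=u+O(\eta_1)$ for all $i$, with a common number $u$.

Up to errors $O(\eta_1)$, we now have

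$$
\hat t\,(y(\hat s)-\rho u)=t(y-\rho)u^{-\gamma},\qquad
\hat s=1-2\rho u\,\omega(\hat s)+\rho^2u^2,\qquad
\hat t=1-\rho u\,g(\hat s). \tag{11}
$$

The first equation comes from (10), and the second from (R2). The third follows from (R1), (R2), the identity $y-\omega=sg$ at $\hat s$, and

$$(\hat t^2/\bar t)\|h\|^2=\|h\|^2-\langle Y-X,h\rangle .$$

System (11) has the exact solution $(u,\hat s,\hat t)=(1,s,t)$. We check that its Jacobian is nonsingular there. Since $1+2\rho\omega'=1-\rho v/\omega\ge\varepsilon$, the last two equations determine $\hat s$ and $\hat t$ as functions of $u$. By Lemma 1, their derivatives at $u=1$ are nonpositive. After this substitution, the left side minus the right side of the first equation has derivative at most

$$-t\rho+\gamma t(y-\rho)=-t(y-\kappa+\kappa\gamma^2)<0 .$$

The parameters $(a,b,s)$ range over a compact set, so the inverse function theorem applies in a neighborhood of uniform size. It gives $(u,\hat s,\hat t)=(1,s,t)+O(\eta_1)$. With the bound on $\sigma_{r+i}(Y)$ in (R1), the pair is $O(\eta_1)$-admissible, and hence $\eta/2$-admissible.

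*Positivity of $\mathcal K'$.* By (R2),

$$\langle h,\Delta\rangle=-\sqrt r\,(\omega-\rho)\Delta_{\rm rad}-\langle X,\Delta_0\rangle+O(\eta\sqrt r)\|\Delta\| .$$

By (R3) and the inequality $sv\le1-\omega^2$,

$$\langle X,\Delta_0\rangle^2\le r(1-\omega^2)\,\mathcal B_0(\Delta)/\omega+O(\eta r)\|\Delta\|^2 .$$

Since $(\omega-\rho)^2+1-\omega^2=s$, the Cauchy–Schwarz inequality gives

$$\frac{\langle h,\Delta\rangle^2}{\|h\|^2}\le\Delta_{\rm rad}^2+\frac{\mathcal B_0(\Delta)}\omega+O(\eta)\|\Delta\|^2 .$$

From (7) and item 4 of Lemma 1 we also get

$$\frac{\langle S,\Delta\rangle^2}{\hat t^2\|h\|^2}=\frac{(y-\rho)^2}s\Delta_{\rm rad}^2+O(\eta)\|\Delta\|^2\ge t\Delta_{\rm rad}^2-O(\eta)\|\Delta\|^2 .$$

The radial terms in the last two inequalities cancel in $\mathcal K'$. By (8), this leaves

$$
\mathcal K'(\Delta)\ge t\Big(1-\frac\rho\omega\Big)\mathcal B_0(\Delta)+t(y-\kappa)\|\operatorname{sym}D\|^2-O(\zeta)\|\Delta\|^2 .
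$$

Because $\omega-\rho\ge\sqrt{\varepsilon s_*}$, we obtain $\mathcal K'\succeq\mu I$.

On the hyperplane $h^\perp$ we have $\mathcal K'\succeq\mathcal K+(\rho t'-1/m)I$. By interlacing, $\operatorname{tr}\mathcal K'^{-1}$ exceeds $\operatorname{tr}(\mathcal K+\rho t'I)^{-1}$ by at most a constant. Stability now follows from (9). $\square$

We can now transfer properties of the denoising problem to the sensing problem.

**Theorem 2.** *Fix $s\in[s_*,1]$. With probability at least $1-e^{-cn}$, every $\eta$-admissible critical point of $\Phi_s$ with $\mathcal H\succ0$ is $\eta/2$-admissible and satisfies $\mathcal H\succeq\mu_0I$.*

*Proof.* Call a critical point *bad* if it satisfies the hypotheses, violates one of the conclusions, and $\|A\|_{\rm op}\le n$. The last condition fails with exponentially small probability. It therefore suffices to bound the expected number $\mathcal N$ of bad points.

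For fixed $W$, the map $A\mapsto S(W)$ is a submersion where $Ah\ne0$. Let $\pi_W$ be the density of $S(W)$. The Kac–Rice formula [3], which in this finite-dimensional setting is the coarea formula [9, Chapter 13], gives

$$
\mathcal N=\int_{\mathcal M}\int\mathbb E\big[\det\mathcal H\;1_{\rm bad}\mid S(W)=S\big]\,\pi_W(S)\,dS_\perp\,dW . \tag{12}
$$

Here $S$ is given by (7), and only $\eta$-admissible pairs contribute.

*Step 1: the density.* Put $N=n_1n_2$ and $\hat\sigma^2=\|h\|^2/m$. The variable $\sqrt m\,\hat t$ has the chi distribution with $m$ degrees of freedom. Given $Ah$,

$$
S(W)=-\hat t^2h+\hat t\hat\sigma\,\Pi G, \tag{13}
$$

where $G$ is standard Gaussian. By Stirling's formula, the density of $\hat t$ is at most $\sqrt{m/\pi}\;\hat t^{m-1}e^{-m(\hat t^2-1)/2}$. Also,

$$\frac{\|h+S/\hat t\|^2}{\hat\sigma^2}=m(1-\hat t)^2+\frac{\|\Pi S\|^2}{\hat t^2\hat\sigma^2}.$$

Let $\varphi_{\hat s}$ be the density of $X+\hat\sigma G$. Since $X+h=\rho W$, we obtain

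$$
\pi_W(S)\le\hat t^{\,m-1}e^{m(1-\hat t)}\;\hat t^{-N}\varphi_{\hat s}(\rho W+S/\hat t). \tag{14}
$$

*Step 2: the determinant.* Let $\Pi'$ be the projection onto $(Ah)^\perp$, and let $A'$ be an independent copy of $A$. Given $Ah$ and $S(W)$, the operator $\Pi'A$ has the law of $\Pi'A'\Pi$. Thus $\mathcal H$ has the conditional law of

$$
\mathcal K(\Delta)+\rho\frac{\langle S,\Delta\rangle^2}{\hat t^2\|h\|^2}+\rho\|\Pi'A'\Pi\Delta\|^2 . \tag{15}
$$

This form agrees with $\mathcal K(\Delta)+\rho\|A'\Delta\|^2$ on a subspace of codimension at most three. At a bad point we have $\mathcal H\succ0$ and $\|\mathcal H\|_{\rm op}\le n^{O(1)}$. Interlacing then gives $\det\mathcal H\le n^{O(1)}\mathcal D$, where $\mathcal D$ is defined as in Lemma 3 with $A'$ in place of $A$.

We apply the Cauchy–Schwarz inequality and item 2 of Lemma 3, whose hypotheses hold by Lemma 4. The exponential factor in Lemma 3 cancels the one in (14). The integrand of (12) is therefore at most

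$$
n^{O(1)}\;\mathbb P(\text{bad}\mid S(W)=S)^{1/2}\;\hat t^{-N}\det(\mathcal K+\rho\hat tI)\;\varphi_{\hat s}(\rho W+S/\hat t). \tag{16}
$$

*Step 3: a change of variables.* Divide the range of $(\hat s,\hat t)$ into at most $n^{20}$ squares of side $n^{-10}$. Consider the admissible pairs belonging to one square, with center $(\bar s,\bar t)$. We have $N\le n^2$, $\hat\sigma^{-2}=O(n)$ and $\|S\|^2+\|h\|^2=O(n)$. Hence replacing $(\hat s,\hat t)$ by $(\bar s,\bar t)$ changes the last three factors in (16) by a bounded factor.

Consider the map

$$(W,S_\perp)\mapsto Y=\rho W+\big(\operatorname{grad}\psi(W)+S_\perp\big)/\bar t .$$

Its differential is block triangular. The tangential block is $(\mathcal K+\rho\bar tI)/\bar t$, and the normal block is $I/\bar t$. Its Jacobian is thus exactly $\bar t^{-N}\det(\mathcal K+\rho\bar tI)$.

The map is also injective on admissible pairs. Indeed, by (10) and the spectral gap, $Y$ determines $S_\perp$, and $W$ is diagonal in any singular value decomposition of the leading part of $Y$. The vector of leading singular values is the gradient at $w$ of $\frac\rho2\|w\|^2+\psi(\operatorname{diag}w)/\bar t$. By (8), this function is strictly convex on the cube $\|w-\mathbf 1\|_\infty\le\eta$, so $w$ is determined as well.

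Suppose that $Y$ is $(\bar s,\eta_1)$-regular. By Lemma 4, the pair is $\eta/2$-admissible and $\mathcal K'$ is stable. Item 1 of Lemma 3, applied to (15) with $j=m-1$, gives $\mathbb P(\text{bad}\mid S(W)=S)\le Ce^{-cm}$. The contribution of the square to (12) is therefore at most

$$n^{O(1)}\Big(Ce^{-cm/2}+\int_{\{Y\text{ not regular}\}}\varphi_{\bar s}(Y)\,dY\Big).$$

By Lemma 2 and $m\ge n$, this is exponentially small in $n$. Summing over the squares completes the proof. $\square$

### 3.3 Convergence of the scheme

Extend the points $s_0,\dots,s_K$ of Algorithm 1 by $K$ equally spaced points in $(s_0,1]$. This gives a grid in $[s_*,1]$ of mesh at most $1/K$.

We work on the event $\|A\|_{\rm op}\le n$. Near a matrix $W$ with nonzero singular values in $[1/2,2]$, we use the chart

$$\Delta\mapsto W+\Delta+L(\Lambda+D)^{-1}M^T,\qquad\|\Delta\|\le1/8 .$$

In these charts, the derivatives of $\Phi_s$ in $(s,\Delta)$ up to order three are bounded by $n^{O(1)}$.

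**Lemma 5.** *If $p_0$ is large enough, the following holds with probability at least $1-e^{-cn}$. At every grid point $s$, the function $\Phi_s$ has an $\eta/2$-admissible critical point $\widehat W_s$ with $\mathcal H\succeq\mu_0I$. The critical points at neighboring grid points are within $n^{O(1)}/K$ of each other.*

*Proof.* By a union bound, we may assume that the conclusion of Theorem 2 holds at all grid points.

At $s=1$ we have $\rho=0$ and $t=1$, and $S=A^*f$ does not depend on $W$. By (13), Gaussian concentration and Lemma 2, with probability $1-e^{-cn}$ we have $\hat s,\hat t=1+O(\eta_1)$, and $S$ is within $O(\eta_1)$ of an $(\hat s,\eta_1)$-regular matrix. Let $U,V$ be the leading singular vectors of $S$. We seek $w$ that solves

$$\tau(w)-\alpha(w)w_i=\sigma_i(S)=y+O(\eta_1),\qquad i\le r .$$

The left side is the gradient of $\kappa(\sum_iw_i)(\|w\|^2/r)^{-\gamma/2}$. This function has gradient $y\mathbf 1$ at $w=\mathbf 1$, and its Hessian is at least $(y-\kappa)I/2$ on a ball of radius $c\sqrt r$ around $\mathbf 1$. Hence there is a solution with $\|w-\mathbf 1\|=O(\eta_1\sqrt r)$.

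For this solution, $\tau=\kappa+O(\eta_1)$ and $-\alpha=y-\kappa+O(\eta_1)$. The equations then give $w_i=1+O(\eta_1)$ for every $i$. Thus $\widehat W_1=U\operatorname{diag}(w)V^T$ is an $\eta/2$-admissible critical point. By (8), its Hessian is at least $\mu_0I$.

Suppose that $\widehat W_s$ has been found, and let $s'$ be the next smaller grid point. For large $p_0$, the implicit function theorem and the derivative bounds above give a critical point of $\Phi_{s'}$ within $n^{O(1)}/K$ of $\widehat W_s$. Its Hessian is at least $\mu_0I/2$. The quantities that define admissibility are $n^{O(1)}$-Lipschitz in $(s,W)$, so this point is $\eta$-admissible. Theorem 2 restores the constants $\eta/2$ and $\mu_0$, and the induction continues. $\square$

**Lemma 6.** *On the event of Lemma 5, if $B$ and $p_0$ are large enough, then $Z^K$ has rank $r$ and $\|Z^K-X\|\le\epsilon_0^2\|X\|$.*

*Proof.* Fix a grid point $s\le s_0$. Write $\widehat W=\widehat W_s$ and $\widehat Z_s=\rho\widehat W$. By admissibility,

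$$\|S_\perp\|_{\rm op}/\tau(\widehat W)\le\ell/\kappa+O(\eta)\le1-c .$$

Hence $\widehat P=UV^T+S_\perp/\tau(\widehat W)$ is a subgradient of the nuclear norm at $\widehat W$, and $\sigma_{r+1}(\widehat P)\le1-c$.

At $s=s_0$, this shows that $\widehat Z_{s_0}$ solves the convex problem in Algorithm 1. All solutions of that problem have the same residual. They therefore share the subgradient $\widehat P$ and have rank at most $r$. The solution set is convex, and $\widehat Z_{s_0}$ is a strict local minimizer on $\mathcal M$. Consequently $Z^0=\widehat Z_{s_0}$.

Next let $W\in\mathcal M$, and let $\rho W^+$ be the result of applying the step at $s$ to $\rho W$. The optimality condition of (2) reads

$$
\rho B(W^+-W)-S(W^+)+\tau(W)P^+-\alpha(W)W=0,\qquad P^+\in\partial\|W^+\|_* . \tag{17}
$$

For $W=\widehat W$, it is solved by $(\widehat W,\widehat P)$. By strong convexity and (17), both $W^+$ and $P^+$ are $n^{O(1)}$-Lipschitz functions of $W$ near $\widehat W$. Thus, if $\|W-\widehat W\|\le n^{-O(1)}$, then $\sigma_{r+1}(P^+)<1$ and $W^+$ has rank exactly $r$.

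Let $\Omega^+$ be the polar factor of $W^+$. By (17), $-\operatorname{grad}\Phi_s(W^+)$ is the tangential part of $\rho B(W^+-W)+\mathcal R$, where

$$\mathcal R=\big(\tau(W)-\tau(W^+)\big)\Omega^+-\alpha(W)W+\alpha(W^+)W^+ .$$

The functions $\tau$ and $\alpha$ are $O(r^{-1/2})$-Lipschitz on $\mathcal M$ near $\widehat W$. Hence $\|\mathcal R\|\le C_1\|W^+-W\|$, where $C_1$ depends only on $\varepsilon$.

Put $\Theta=W-\widehat W$ and $\Theta^+=W^+-\widehat W$. The Hessian bound gives $\langle\operatorname{grad}\Phi_s(W^+),\Theta^+\rangle\ge\frac{\mu_0}2\|\Theta^+\|^2$, and the normal part of $\Theta^+$ has norm $O(\|\Theta^+\|^2)$. It follows that

$$
\frac{\mu_0}2\|\Theta^+\|^2+\rho B\langle\Theta^+-\Theta,\Theta^+\rangle\le(C_1+1)\|\Theta^+-\Theta\|\,\|\Theta^+\| .
$$

Take $B=48(C_1+1)^2/\mu_0$, and recall that $\rho\ge1/24$. Young's inequality then yields

$$(\rho B+\mu_0/2)\|\Theta^+\|^2\le\rho B\|\Theta\|^2 .$$

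Thus the step contracts toward $\widehat Z_s$ on a neighborhood in $\mathcal M$ of radius $n^{-O(1)}$. By Lemma 5,

$$\|Z^k-\widehat Z_{s_k}\|\le(1-c)\big(\|Z^{k-1}-\widehat Z_{s_{k-1}}\|+n^{O(1)}/K\big).$$

For large $p_0$, induction keeps the iterates in these neighborhoods and gives $\|Z^K-\widehat Z_{s_*}\|\le1/n$. Finally, $\|\widehat Z_{s_*}-X\|^2\le(s_*+\eta)r\le\epsilon_0^4r/4$. $\square$

The last phase is the unmodified scheme for (1). It converges from a neighborhood of $X$ whose relative size does not depend on the dimensions.

**Lemma 7.** *With probability at least $1-e^{-cn}$, every matrix $Z^K$ of rank $r$ with $\|Z^K-X\|\le\epsilon_0^2\|X\|$ generates iterates that satisfy (4).*

*Proof.* Let $X=U_0\Sigma V_0^T$, and let $\perp$ now refer to the normal space at $X$. Put

$$x=\frac X{\|X\|},\qquad x_0=\frac{U_0V_0^T}{\sqrt r},\qquad J(u)=\frac{\|u\|_*}{\sqrt r},\qquad\mathcal E(u)=J(u)-\langle x_0,u\rangle .$$

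Then $\mathcal E(x)=0$, $\mathcal E(u)\ge J(u_\perp)$, and $\|x-x_0\|\le\xi\le\epsilon_0$.

The set of unit vectors $h$ with $J(h_\perp)\le\varepsilon/8$ has Gaussian width at most

$$\sqrt d+\frac\varepsilon8\sqrt r\,(\sqrt{n_1}+\sqrt{n_2})\le(1-0.3\,\varepsilon)\sqrt m .$$

By Gordon's theorem [15], $\|Ah\|\ge\varepsilon/8$ on this set with probability $1-e^{-cn}$. With $C_2=8/\varepsilon$, we get

$$
\|u-x\|\le C_2\max\{\|A(u-x)\|,\ \mathcal E(u)\}\qquad\text{for all }u . \tag{18}
$$

Put $\beta'=\beta\|X\|^2/\sqrt r$ and $\lambda'=\lambda\|X\|^2/\sqrt r$. The lower bound on $\lambda$ allows us to assume $\lambda'\ge200C_2^2$. In the variable $u=Z/\|X\|$, the next iterate $u^+$ minimizes

$$
\phi(u')=\frac{\beta'}2\|u'-u\|^2+\frac{J(u')-\langle q,u'\rangle}{\|u\|}+\frac{\lambda'}2\|A(u'-x)\|^2,\qquad q=\frac{J(u)}{\|u\|^2}u .
$$

If $\lambda=\infty$, the last term is read as zero on the feasible set. The vector $q$ is the projection of $x_0$ onto $\mathbb Ru$ plus $\mathcal E(u)u/\|u\|^2$. Hence, if $\|u-x\|\le\epsilon_0$,

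$$\|q-x_0\|\le\xi+\|u-x\|+2\mathcal E(u).$$

Strong convexity gives $\phi(u')+\frac{\beta'}2\|u'-x\|^2\le\phi(x)$ for $u'=u^+$. By convexity, the same holds on the whole segment $[x,u^+]$. Take $u'$ on this segment with $\|u'-x\|\le\epsilon_0$, and put $Q=\mathcal E(u')+\frac{\lambda'}2\|A(u'-x)\|^2$. Then

$$
\frac Q2+\frac{\beta'}2\|u'-x\|^2\le\frac{\beta'}2\|u-x\|^2+2\big(\xi+\|u-x\|+2\mathcal E(u)\big)\|u'-x\| .
$$

Since $\epsilon_0=1/(100C_2)$, inequality (18) implies

$$\|u'-x\|^2\le\frac Q{100},\qquad \xi\|u'-x\|\le\frac Q{100}+\frac{50C_2^2\xi^2}{\lambda'} .$$

Define

$$\mathcal V(u)=\frac15\mathcal E(u)+\Big(27+\frac{\beta'}2\Big)\|u-x\|^2,\qquad\vartheta=\max\Big\{\frac15,\frac{2+\beta'}{54+\beta'}\Big\}.$$

The preceding inequalities combine to give

$$
\mathcal V(u')\le\vartheta\,\mathcal V(u)+100C_2^2\xi^2/\lambda' . \tag{19}
$$

Let $\mathcal V_0=(27+\beta'/2)\epsilon_0^2$, and note that $(1-\vartheta)(27+\beta'/2)\ge21$. If $\mathcal V(u)\le\mathcal V_0$, the right side of (19) is strictly less than $\mathcal V_0$. No point of the segment can then lie at distance $\epsilon_0$ from $x$, so (19) holds for $u'=u^+$.

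The initial point has rank $r$. Hence $\mathcal E(u)\le3\|u-x\|\le3\epsilon_0^2$ and $\mathcal V(u)\le\mathcal V_0$. Iterating (19) bounds the left side of (4) by $\vartheta^k\epsilon_0^2+5C_2^2\xi^2/\lambda'$. $\square$

*Proof of Theorem 1.* By Lemmas 5 and 6, $Z^K$ satisfies the hypothesis of Lemma 7 with probability at least $1-e^{-cn}$. The event in Lemma 7 covers all starting points simultaneously, so the dependence of $Z^K$ on $A$ causes no difficulty. $\square$

## 4 Sharpness of the results

The number of measurements in Theorem 1 is optimal to first order, by the usual dimension count. If $m<d$, then $A$ almost surely maps the tangent space at $X$ onto $\mathbb R^m$. The nearby matrices of rank $r$ with the same measurements therefore form a manifold of dimension $d-m$. The class in Theorem 1 has nonempty interior in $\mathcal M$, and every decoder fails almost surely when $X$ is drawn from a density on that interior.

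Some restriction on the singular values is also forced by the model itself.

**Theorem 3.** *Let $X$ be any fixed matrix of rank $r$, and let $f=AX$.*

1. *For finite $\lambda$, the matrix $X$ is a stationary point of (1) if and only if its nonzero singular values are equal.*
2. *Assume (3), $n\ge n_0$ and $r\le\delta n$. If*
$$r-\frac{\|X\|_*^2}{\|X\|^2}>\frac{16(m-d+1)}n,$$
*then, with probability at least $1-e^{-cn}$, the matrix $X$ is not a stationary point of (1) with $\lambda=\infty$.*

*Proof.* Let $X=U_0\Sigma V_0^T$ and $\Xi=U_0V_0^T-\|X\|_*X/\|X\|^2$. Then $\|\Xi\|^2=r-\|X\|_*^2/\|X\|^2$. The gradient of the fidelity term vanishes at $X$, so stationarity at a finite $\lambda$ means $\Xi=0$. This proves item 1.

Let $A_T$ and $A_\perp$ be the restrictions of $A$ to the tangent and normal spaces at $X$. Stationarity under the constraint requires a vector $z$ with $A_T^*z=\Xi$ and $\|A_\perp^*z\|_{\rm op}\le1$. The first condition gives

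$$\|z\|^2\ge\langle\Xi,(A_T^*A_T)^{-1}\Xi\rangle .$$

The right side is distributed as $m\|\Xi\|^2/\chi^2_{m-d+1}$. With probability $1-e^{-cn}$, this chi-squared variable is at most $2(m-d+1)$, and the least singular value of $A_\perp^*$ is at least $\frac12\sqrt{n_1n_2/m}$. Hence

$$\min(n_1,n_2)\ge\|A_\perp^*z\|^2\ge\frac{n_1n_2\,\|\Xi\|^2}{8(m-d+1)} .$$

This contradicts the hypothesis. $\square$

Consequently, exact recovery by (1) from $(1+O(\varepsilon))d$ measurements requires $\|X\|_*^2\ge(1-O(\varepsilon))\,r\|X\|^2$. This says that the nonzero singular values are nearly equal in mean square. Theorem 1 assumes the stronger condition that they are uniformly close.

## 5 Conclusions

For low-rank matrices with comparable sides and nearly equal singular values, dividing the nuclear norm by the Frobenius norm lowers the Gaussian recovery threshold to the number of degrees of freedom, up to a factor $1+\varepsilon$. The gain is attained by the semi-implicit scheme with a continuation, without solving a nonconvex problem globally. The iterates remain bounded and converge to the true matrix, at finite $\lambda$ when the singular values are equal and under the equality constraint otherwise.

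The result assumes noiseless data and a known rank. The bound on the length of the continuation is a large polynomial that we have not optimized, and we report no numerical experiments. We do not prove that the scheme reaches the same threshold without continuation. It also remains open whether another quotient, such as the nuclear norm divided by a Ky Fan norm, attains the limit for arbitrary singular values.
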